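\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Agt}{\mathbb{A}\mathrm{gt}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dcoop}[1]{[\![#1]\!]}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\R}{\,\mathsf{R}\,}
\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\CTL}{\ensuremath{\mathsf{CTL}}}
\newcommand{\ATLFB}{\ensuremath{\mathsf{ATL_{FB}}}}
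\newcommand{\Base}{\mathbf{B}}
\newcommand{\Bs}{\mathbf{B}_{\mathrm{split}}}
\newcommand{\Bf}{\mathbf{B}_{\mathrm{fresh}}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\ite}{\mathrm{if}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\defstyle}{\textbf}

\begin{document}

\title{Finite Axiomatizability of Alternating-Time Temporal Logic\\ with Finitely Bounded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finitely bounded semantics for Alternating-Time Temporal Logic (\ATL), due to Goranko, Kuusisto and R\"onnholm, a player who claims an eventuality must announce a finite time limit for it. The resulting logic loses the fixed point laws of \ATL, and its known complete axiomatization is infinitary. We determine, for each fixed finite number of agents, whether its validities are finitely axiomatizable. For one agent, that is, for \CTL, we give a complete system of finitely many axiom schemes and schematic rules. For two or more agents we prove that no such system exists, whichever validity-preserving schematic rules are used. For every number of agents, we nevertheless obtain a complete finite system by allowing two rules with a side condition, namely that a proposition symbol be fresh.
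\end{abstract}

\section{Introduction}

\emph{Alternating-Time Temporal Logic} \ATL\ \cite{AHK} describes what coalitions of agents can enforce in concurrent games. Its standard proof theory is simple. Goranko and van Drimmelen \cite{GD} axiomatized it by adding finitely many fixed point principles to Pauly's coalition logic \cite{Pauly}, much as Emerson and Halpern \cite{EH} had axiomatized its one-agent case \CTL.

Goranko, Kuusisto and R\"onnholm \cite{GKR18} gave \ATL\ a game-theoretic semantics in which the players announce time limits. Requiring these limits to be finite yields the \emph{finitely bounded semantics}, and we call the resulting logic \ATLFB. It agrees with \ATL\ on image-finite models, but it has fewer validities and lacks the finite model property. In particular, one half of the fixed point law fails: an eventuality may have a time limit after each possible move without having one before the move.

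What replaces the lost law? Section~5.2 of \cite{GKR18} points to the halves of the fixed point axioms that survive. The follow-up papers \cite{GKR17,GKR19} prove that satisfiability is EXPTIME-complete, and \cite{GKR19} gives a complete axiomatization of \ATLFB\ with infinitary schemes and rules. By decidability one could simply take all validities as axioms. The substantial question is whether finitely many principles suffice, as they do for \ATL. To our knowledge this was unknown even for one agent.

Here we answer the question for every fixed finite number of agents. A rule is \emph{schematic} if all its substitution instances may be used, with no side condition. Completeness means that every valid formula is derivable.
\begin{enumerate}
\item With one agent, \ATLFB\ has a sound and complete finite system of schematic axioms and rules (Theorem~\ref{thm:one}).
\item With two or more agents, it has none. Even infinitely many schematic axioms and rules do not suffice if the number of until and release operators in each is bounded (Theorem~\ref{thm:neg} and Corollary~\ref{cor:neg}).
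\item With any number of agents, it has a sound and complete finite system in which two rules require a proposition symbol to be fresh (Theorem~\ref{thm:fresh}).
\end{enumerate}

The obstacle is the inference that finitely many finite time limits have a common upper bound. With one agent, a case analysis on paths lets us use the limits one at a time. With two agents, the intermediate conclusions may depend on the history of the play, and a schematic rule may have to use many limits at once. A fresh symbol can record the missing information. Our two rules use such symbols to name strategies that follow the \emph{winning time labels} of \cite{GKR18}.

We draw on several earlier ideas.
\begin{itemize}
\item Rules with fresh symbols go back to Gabbay's irreflexivity rule \cite{Gabbay}, and Reynolds \cite{Reynolds} used one to axiomatize $\CTL^*$. Our first rule adapts the alternating-colour technique for prompt eventualities \cite{KPV}. The second is a form of stage comparison \cite{Mosch}.
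\item Graphs of consistent types are used as in \cite{KP,EH}, and the voting game in Lemma~\ref{lem:vote} is a variant of that in \cite{GD}. Our lists of obligations resemble appearance records \cite{GH}.
\item The negative result uses a nonstandard interpretation whose small parts are all standard, a method familiar from algebraic logic \cite{Monk}. Its combinatorial core is a rectangle argument of the kind used in communication complexity \cite{KN}.
\item Bounded semantics for the modal $\mu$-calculus are studied in \cite{HKR,KK}. We do not treat those logics here.
\end{itemize}

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:systems} presents the systems and proves them sound. Section~\ref{sec:plans} builds models from finite plans. Section~\ref{sec:compl} proves the two completeness theorems and Section~\ref{sec:neg} the negative result. Three routine proofs are given in an appendix.

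\section{Preliminaries}\label{sec:prel}

Fix a set of agents $\Agt=\{1,\dots,k\}$, where $k\geq1$, and a countably infinite set of proposition symbols. A \defstyle{concurrent game model}, or just a model, consists of a non-empty set of states, a non-empty set of actions for each agent at each state, a function giving an outcome state for each state and action profile, and a valuation. States and actions may be infinite in number.

\begin{definition}
Each coalition $A\subseteq\Agt$ has two \defstyle{modalities} $\coop{A}$ and $\dcoop{A}$, which are \defstyle{dual} to each other. The dual of $M$ is written $\overline M$. We identify $\coop{\emptyset}$ with $\dcoop{\Agt}$ and denote it by $\forall$. We identify $\coop{\Agt}$ with $\dcoop{\emptyset}$ and denote it by $\exists$. The remaining modalities $\dcoop{B}$ are called \defstyle{proper}. The \defstyle{formulae} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid M\X\varphi\mid M(\varphi\U\varphi).
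\]
We put $M(\psi\R\theta):=\neg\overline M(\neg\psi\U\neg\theta)$, $M\F\theta:=M(\top\U\theta)$ and $M\G\theta:=\neg\overline M\F\neg\theta$. The \defstyle{approximants} of $e=M(\psi\U\theta)$ and of $r=M(\psi\R\theta)$ are
\[
e^0:=\theta,\quad e^{n+1}:=\theta\vee(\psi\wedge M\X e^n),\qquad
r^0:=\theta,\quad r^{n+1}:=\theta\wedge(\psi\vee M\X r^n).
\]
\end{definition}

\begin{definition}
The \defstyle{finitely bounded semantics} treats proposition symbols and Boolean connectives as usual. At a state,
\begin{itemize}
\item $\coop{A}\X\varphi$ holds iff $A$ has a joint action all of whose outcomes satisfy $\varphi$;
\item $\dcoop{A}\X\varphi$ holds iff every joint action of $A$ has an outcome satisfying $\varphi$;
\item $e=M(\psi\U\theta)$ holds iff $e^n$ holds for some $n\in\bbN$.
\end{itemize}
A formula is \defstyle{valid} if it holds at all states of all models.
\end{definition}

Thus $r=M(\psi\R\theta)$ holds iff every $r^n$ holds. This is the description of the semantics by approximants; see \cite[Section~5.2]{GKR18} and \cite{GKR19}. The \defstyle{label} $\ell_e(x)$ of a state $x$ is the least $n$ such that $e^n$ holds at $x$, and $\ell_r(x)$ is the least $n$ such that $r^n$ fails at $x$. The label is $\infty$ if there is no such $n$.

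\begin{remark}
In \cite{GKR18}, release is primitive and $\dcoop{A}$ is absent. The two languages are interdefinable operator by operator, so schematic rules translate into schematic rules with equally many until and release operators. Our systems transfer to that syntax by adding the defining equivalences as axioms.
\end{remark}

A family of modalities is \defstyle{compatible} if it has at most one proper member $\dcoop{B}$, its other members $\coop{A}$ have pairwise disjoint coalitions, and these coalitions are contained in $B$ when the proper member is present. Adding copies of $\forall$ preserves compatibility. No other modality can occur twice in a compatible family.

\begin{lemma}\label{lem:vote}
Let $T$ be a countable set in which each element $x$ has a modality $M_x$. There are non-empty action sets for the agents, and a map sending each action profile to a compatible subset of $T$ that contains all elements with modality $\forall$, such that the following hold.
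\begin{enumerate}
\item If $M_x=\coop{A}$, then $A$ has a joint action ensuring that $x$ is in the resulting set.
\item If $M_x=\dcoop{B}$ is proper, then every joint action of $B$ extends to a profile whose resulting set contains $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\section{Axiomatic systems}\label{sec:systems}

\subsection{Schematic systems}

A \defstyle{schematic rule} is a finite sequence of formulae $\alpha_1,\dots,\alpha_m/\beta$. It permits inferring $\tau\beta$ from $\tau\alpha_1,\dots,\tau\alpha_m$ for every substitution $\tau$ of formulae for proposition symbols. Axiom schemes are the case $m=0$. Since $\Agt$ is fixed, a scheme with coalition parameters amounts to finitely many schematic rules.

\begin{definition}
The \defstyle{base system} $\Base$ consists of a finite axiomatization of propositional logic with modus ponens, the axioms
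\begin{enumerate}[leftmargin=50pt]
\item[(C1)] $\coop{A}\X\top\wedge\neg\coop{A}\X\bot$,
\item[(C2)] $\coop{A}\X\varphi\wedge\coop{B}\X\psi\to\coop{A\cup B}\X(\varphi\wedge\psi)$ for disjoint $A$ and $B$,
\item[(C3)] $\overline M\X\varphi\leftrightarrow\neg M\X\neg\varphi$,
\item[(U1)] $\theta\to M(\psi\U\theta)$,
\item[(U2)] $M(\psi\U\theta)\to\theta\vee(\psi\wedge M\X M(\psi\U\theta))$,
\item[(U3)] $M(\psi\U(\theta\vee(\psi\wedge M\X\theta)))\to M(\psi\U\theta)$,
\item[(U4)] $\psi\wedge\exists\X\exists(\psi\U\theta)\to\exists(\psi\U\theta)$,
\end{enumerate}
and the rules
\begin{enumerate}[leftmargin=50pt]
\item[(Mon)] from $\varphi\to\psi$ infer $M\X\varphi\to M\X\psi$,
\item[(UMon)] from $\theta\to\theta'$ and $\psi\to\psi'\vee\theta'$ infer $M(\psi\U\theta)\to M(\psi'\U\theta')$,
\item[(Ind)] from $\theta\vee(\psi\wedge M\X\chi)\to\chi$ infer $M(\psi\U\theta)\to\chi$.
\end{enumerate}
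The system $\Bs$ extends $\Base$ by the \defstyle{splitting axiom}
\begin{align*}
\exists(\psi\R\theta)\to{}&\exists(\psi\R(\theta\wedge\neg\alpha))\vee\exists(\psi\R(\theta\wedge\neg\beta))\\
&\vee\exists\bigl(\theta\U(\alpha\wedge\exists(\theta\U\beta))\bigr)\vee\exists\bigl(\theta\U(\beta\wedge\exists(\theta\U\alpha))\bigr).
\end{align*}
\end{definition}

The lost half of the fixed point law adds a step at the beginning of a play. We retain it only for $\exists$, as (U4). Axiom (U3) adds a step at the end, which just raises the time limit by one.

\begin{lemma}\label{lem:basic}
The following formulae and rules are derivable in $\Base$.
\begin{enumerate}[label=(\alph*)]
\item $\bigwedge_i M_i\X\varphi_i\to\exists\X\bigwedge_i\varphi_i$ for every finite compatible family $(M_i)$. Moreover, $\forall\X$ is a normal box with dual $\exists\X$.
\item $\forall\G\varphi\to\varphi\wedge\forall\X\forall\G\varphi$.
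\item From $\theta\to\theta'$ and $\theta\wedge\psi\to\psi'$ infer $M(\psi\R\theta)\to M(\psi'\R\theta')$.
\item For $r=M(\psi\R\theta)$: $\ r\to\theta$, $\ r^{n+1}\to r^n$ and $r\to M(\psi\R r^n)$.
\item From $\zeta\to\neg\theta\wedge\exists\X\zeta$ infer $\forall(\psi\U\theta)\to\neg\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\subsection{Rules with a fresh symbol}

For $e=M(\psi\U\theta)$ and a proposition symbol $s$, let
\[
\Lim(e,s):=\forall\F s\wedge\forall\F\neg s\wedge\bigwedge_{\lambda\in\{s,\neg s\}}\bigl(e\wedge\neg\theta\wedge\lambda\to M\X(e\wedge\lambda)\bigr).
\]
Think of $s$ and $\neg s$ as colours. The colour changes within a bounded time on all paths, but $e$ can be pursued without changing it. Thus the next change of colour is a time limit for $e$.

For $r=M(\psi\R\theta)$, a formula $\eta$ and a proposition symbol $u$, put $\gamma:=u\wedge\neg\psi\wedge\neg\eta$. Let $\Out(r,\eta,u)$ be the conjunction of
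\begin{enumerate}[leftmargin=50pt]
\item[(O1)] $u\to\theta$,
\item[(O2)] $u\wedge M\X\theta\to M\X u$,
\item[(O3)] $r\to M(\psi\R u)$,
\item[(O4)] $r\wedge\forall\F\eta\to\neg\exists\bigl(\gamma\U(\gamma\wedge\neg M\X u)\bigr)$.
\end{enumerate}
Here $u$ describes a way of defending $r$ that outlasts the time limit for $\eta$. By (O4), a player who stays in $u$ can go on doing so until $\eta$ or $\psi$ occurs. Conjuncts (O2) and (O3) allow $u$ to be refined again for another time limit.

\begin{definition}
The system $\Bf$ extends $\Base$ by the rules
\[
\frac{\forall\G\Lim(e,s)\to\chi}{\chi}\qquad\qquad
\frac{\forall\G\Out(r,\eta,u)\to\chi}{\chi}
\]
where $s$ does not occur in $e$ or $\chi$, and $u$ does not occur in $r$, $\eta$ or $\chi$.
\end{definition}

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
All theorems of $\Bs$ and of $\Bf$ are valid.
\end{proposition}

\begin{proof}
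The one-step principles are immediate, and so are (U1), (U2) and (U4). The rules (UMon) and (Ind) follow by induction on approximants. For (U3), induction shows that the $n$-th approximant of the antecedent implies the $(n+1)$-th approximant of the consequent.

The $n$-th approximant of $\exists(\psi\R\theta)$ is witnessed by a path of $\theta$-states that has $n$ steps or ends earlier in a $\psi$-state. If the last two disjuncts of the splitting axiom fail, each such path avoids $\alpha$ or avoids $\beta$. One alternative occurs for infinitely many $n$, and this gives one of the first two disjuncts.

For the last two rules, suppose that $\chi$ fails at some state. Unravel the model into a tree from that state; this preserves truth. It suffices to interpret the fresh symbol so that $\Lim(e,s)$, respectively $\Out(r,\eta,u)$, holds everywhere in the tree.

For $\Lim(e,s)$, colour the root arbitrarily. Give a child $y$ of $x$ the colour of $x$ iff $\ell_e(y)<\ell_e(x)<\infty$. The monochromatic paths from any given state have bounded length, so $\forall\F s$ and $\forall\F\neg s$ hold. If $e\wedge\neg\theta$ holds at $x$, then $\ell_e(x)=n+1$ for some $n$. Hence $M\X e^n$ holds at $x$, and the children satisfying $e^n$ have the colour of $x$.

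For $\Out(r,\eta,u)$, write $\ell:=\ell_r$ and $b:=\ell_{\forall\F\eta}$. At a state $x$ satisfying $\theta\wedge\neg\psi$ we have, for finite $m\geq1$,
\[
M\X(\ell\geq m)\text{ holds at }x\quad\text{iff}\quad\ell(x)>m.\tag{$*$}
\]
Put $d(x):=b(x)$ if $x$ satisfies $\theta\wedge\neg\psi$ and $1\leq b(x)<\ell(x)$, and put $d(x):=1$ otherwise. Let $u$ hold at the root iff $\theta$ does, and at a child $y$ of $x$ iff $\ell(y)\geq d(x)$. Then $r$ implies $u$, and (O1) holds. Conjunct (O2) is trivial when $d(x)=1$ and follows from $(*)$ otherwise.

For (O3), we show by induction that $u\wedge r^n$ implies the $n$-th approximant of $M(\psi\R u)$. The case $n=0$ is trivial, and so is the step at a $\psi$-state. At a state satisfying $u\wedge r^{n+1}\wedge\neg\psi$ we have $M\X r^n$, and $M\X u$ by (O2). On the children, both $r^n$ and $u$ are given by lower bounds on $\ell$, so one implies the other. Hence $M\X(u\wedge r^n)$ holds, and the inductive hypothesis applies.

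For (O4), consider a path of $\gamma$-states starting where $r\wedge\forall\F\eta$ holds. Initially $b<\ell$. At a $\gamma$-state $x$ with $b(x)<\ell(x)$ we have $b(x)\geq1$, so $d(x)=b(x)$ and $M\X u$ holds by $(*)$. Every child $y$ satisfying $u$ has $b(y)<b(x)\leq\ell(y)$. Thus $M\X u$ holds all along the path.
\end{proof}

\section{Building models from plans}\label{sec:plans}

In this section $\vdash$ and consistency refer to either $\Bs$ or $\Bf$. Fix a finite set $\Phi$ of formulae closed under subformulae. A \defstyle{type} is a consistent conjunction that chooses one of $\varphi$ and $\neg\varphi$ for each $\varphi\in\Phi$. We write $\varphi\in t$ if $t$ propositionally implies $\varphi$. The disjunction of all types is a theorem.

\subsection{Positions and plans}

An \defstyle{eventuality} is a formula $e=M_e(\psi_e\U\theta_e)$ in $\Phi$. A \defstyle{safety} is a formula $r=\neg e$, where $e$ is an eventuality with $M_e\neq\exists$. We regard it as the provably equivalent formula $M_r(\psi_r\R\theta_r)$, with $M_r=\overline{M_e}\neq\forall$, $\psi_r=\neg\psi_e$ and $\theta_r=\neg\theta_e$.

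An eventuality $e$ is \defstyle{pending} in $t$ if $e\wedge\neg\theta_e\in t$. Then $\psi_e\in t$ by (U2). A safety $r$ is \defstyle{open} in $t$ if $\theta_r\wedge\neg\psi_r\in t$. We do not require $r\in t$, since a player may be defending $r$ for a fixed number of steps at a state where $r$ itself is false.

The \defstyle{simple tasks} of $t$ are the following pairs of a modality and a \defstyle{goal}:
\begin{itemize}
\item $(M,\varphi)$ if $M\X\varphi\in t$, and $(\overline M,\neg\varphi)$ otherwise, for each $M\X\varphi\in\Phi$;
\item $(\forall,\neg e)$ for each eventuality $e$ with $M_e=\exists$ and $\psi_e\wedge\neg e\in t$.
\end{itemize}
By (C3) and (U4), $\vdash t\to M\X\varphi$ for each simple task $(M,\varphi)$. The goal of an eventuality $e$ is $e$ itself, and the goal of a safety $r$ is $\theta_r$.

\begin{definition}
A \defstyle{position} is a pair $(t,L)$, where $t$ is a type and $L$ lists, without repetition, all eventualities pending in $t$ and some safeties open in $t$. All open safeties that belong to $t$ must occur in $L$, after all the eventualities. The first member of $L$, if any, is its \defstyle{head}.

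A \defstyle{challenge} at $(t,L)$ is a compatible set $C$ of simple tasks of $t$ and members of $L$ that includes all those with modality $\forall$. If a type $t'$ contains the goals of all members of $C$, it determines an \defstyle{answer} $(t',L')$ to $C$. The list $L'$ has three consecutive parts:
\begin{enumerate}
\item the \defstyle{carried} members of $L\cap C$ in their old order, namely the eventualities pending in $t'$ and the safeties that are open in $t'$ but do not belong to $t'$;
\item the other eventualities pending in $t'$;
\item the open safeties that belong to $t'$.
\end{enumerate}
Parts 2 and 3 follow some fixed order. The \defstyle{initial position} of a type is formed in the same way with nothing carried.
\end{definition}

The list orders obligations by age. The time limit of an eventuality may depend on how long an older safety is defended, but not on how long a younger one is.

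\begin{definition}
A \defstyle{plan} is a set $W$ of positions with a function $\mathrm{rk}:W\to\bbN$ such that every challenge $C$ at a position $(t,L)\in W$ has an answer $(t',L')\in W$ satisfying the following condition: if the head of $L$ is an eventuality and is carried, then $\mathrm{rk}(t',L')<\mathrm{rk}(t,L)$.
\end{definition}

A carried head remains the head, so ranks can be defined separately for each head.

\subsection{The model construction}

\begin{proposition}\label{prop:plan}
Every type that occurs in a plan is satisfiable.
\end{proposition}

\begin{proof}
Fix an answer as in the definition of a plan for each position in $W$ and each challenge. The states of the model are the triples $(t,L,c)$, where $(t,L)\in W$ and $c$ assigns a \emph{counter} in $\bbN$ to each safety in $L$ that does not belong to $t$. A symbol $p$ holds at $(t,L,c)$ iff $p\in t$.

At this state apply Lemma~\ref{lem:vote} to the set consisting of the simple tasks of $t$, the eventualities in $L$, and the following pairs with modality $M_r$, for the safeties $r$ in $L$:
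\[
(r,n)\text{ for all }n\in\bbN\text{ if }r\in t,\qquad (r,c(r)-1)\text{ if }r\notin t\text{ and }c(r)>0.
\]
The set resulting from an action profile contains at most one pair for each $r$, because $M_r\neq\forall$. Forgetting the numbers makes it a challenge. The outcome of the profile is the fixed answer, where a carried safety $r$ receives the number from its pair as its counter.

We prove by induction on $\varphi\in\Phi$ that $\varphi$ holds at $(t,L,c)$ iff $\varphi\in t$. The Boolean cases are clear, and the simple tasks settle the case of $M\X\varphi$. Consider an eventuality $e$.

Suppose first that $\neg e\in t$, whence $\neg\theta_e\in t$. If $M_e=\exists$, the tasks $(\forall,\neg e)$ show by induction on $n$ that $e^n$ fails at all states whose type contains $\neg e$. Otherwise $r=\neg e$ is a safety. We claim that $r^n$ holds at every state $(t,L,c)$ with $\theta_r\in t$ such that $\psi_r\in t$, or $r\in t$, or $r$ has a counter $c(r)\geq n$. This is clear if $n=0$ or $\psi_r\in t$. In the remaining cases a pair $(r,m)$ with $m\geq n-1$ is available. Every outcome of a set containing that pair meets the hypothesis of the claim for $n-1$. So $M_r\X r^{n-1}$ holds by induction. The claim follows, and $r$ is true wherever it belongs to the type.

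Suppose then that $e\in t$. Call a finite path an \emph{$e$-path} if $e$ is pending at all its states and each step is the outcome of a set containing $e$. Along an $e$-path, the part of the list up to and including $e$ can only lose members. The safeties in this part have counters, since they precede an eventuality, and these counters decrease at each step. In a step where the part loses no member, the head is carried, so its counter or the rank decreases. Hence an $e$-path from $(t,L,c)$ has fewer than $|L|(b+1)$ steps, where $b$ bounds all ranks and all values of $c$.

If $e$ is pending at a state, then $\psi_e$ holds there and $M_e$ enforces an outcome of a set containing $e$. The type of that outcome contains $e$. Induction on $n$ now shows that $e^n$ holds wherever $e$ belongs to the type and no $e$-path has $n$ steps. Thus $e$ is true at $(t,L,c)$.
\end{proof}

\section{Completeness}\label{sec:compl}

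\subsection{Any number of agents}

\begin{theorem}\label{thm:fresh}
For every $k\geq1$, a formula is valid iff it is derivable in $\Bf$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sound}, it suffices to satisfy a consistent formula $\varphi_0$. Let $\Phi$ be its set of subformulae, and let $N$ exceed the number of positions.

\medskip\noindent\textbf{Step 1: naming strategies.}
Choose a fresh symbol $s_e$ for each eventuality $e$. List the literals $s_e,\neg s_e$ as $\lambda_1,\dots,\lambda_m$, and let $\overline{\lambda}$ denote the literal opposite to $\lambda$. For each safety $r$, put $u_{r,0}:=r^N$, choose fresh symbols $u_{r,1},\dots,u_{r,m}$, and put $u_r:=u_{r,m}$. Let $H$ be the conjunction of all formulae
\[
\forall\G\Lim(e,s_e)\quad\text{and}\quad
\forall\G\Out\bigl(M_r(\psi_r\R u_{r,i-1}),\overline{\lambda_i},u_{r,i}\bigr)\quad(1\leq i\leq m).
\]
Then $\varphi_0\wedge H$ is consistent. Otherwise the two rules would remove the conjuncts of $H$ one by one, in the reverse order of the choice of symbols, and refute $\varphi_0$.

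Write $\vdash_H\varphi$ for $\vdash H\to\varphi$. By Lemma~\ref{lem:basic}(b), $H$ implies $\forall\X H$ and all the displayed formulae $\Lim$ and $\Out$. In particular, $\vdash_H\varphi\to\varphi'$ implies $\vdash_H\exists\X\varphi\to\exists\X\varphi'$. Let $O(r,\lambda_i)$ be the consequent of (O4) in the formula introducing $u_{r,i}$. For each listed literal $\lambda$ we have
\begin{align}
&\vdash_H u_r\to r^N,\qquad\vdash_H r\to u_r\wedge O(r,\lambda),\label{eq:start}\\
&\vdash_H u_r\wedge\neg\psi_r\wedge\lambda\wedge O(r,\lambda)\to M_r\X u_r\wedge\forall\X O(r,\lambda).\label{eq:keep}
\end{align}
The first implication follows from (O1). For the second, Lemma~\ref{lem:basic}(d) and (O3) show that $r$ implies every $M_r(\psi_r\R u_{r,i})$. Hence it implies $u_r$, and (O4) applies because $\vdash_H\forall\F\overline\lambda$.

For \eqref{eq:keep}, let $\lambda=\lambda_i$. By (O1), the antecedent implies the formula $\gamma$ of $O(r,\lambda_i)$. So (U1) gives $M_r\X u_{r,i}$ and (U4) gives $\forall\X O(r,\lambda_i)$. Repeated use of (O2) then gives $M_r\X u_r$.

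\medskip\noindent\textbf{Step 2: describing positions.}
Call a safety in a list \emph{free} if no eventuality precedes it. For a position $\pi=(t,L)$ and $j\leq N$, put
\[
\chi_j(\pi):=t\wedge\bigwedge_{r\text{ free in }L}r^j\wedge
\bigwedge_{e\text{ before }r\text{ in }L}\Bigl(u_r\wedge\bigwedge_{\lambda\in\{s_e,\neg s_e\}}(\lambda\to O(r,\lambda))\Bigr).
\]
Choose a literal $\kappa_e\in\{s_e,\neg s_e\}$ for each eventuality $e$. We claim that, for $j<N$ and each challenge $C$ at $\pi$,
\begin{equation}\label{eq:step}
\vdash_H\chi_{j+1}(\pi)\wedge\bigwedge_e\kappa_e\to
\exists\X\Bigl(\bigwedge_{e\in C}\kappa_e\wedge\bigvee_{\pi'\text{ answers }C}\chi_j(\pi')\Bigr).
\end{equation}
Under $H$, the antecedent implies the following formulae for the members of $C$:
\begin{itemize}
\item $M\X\varphi$ for a simple task $(M,\varphi)$;
\item $M_e\X(e\wedge\kappa_e)$ for an eventuality $e$, by $\Lim(e,s_e)$;
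\item $M_r\X r^j$ for a free safety $r$, because $r$ is open;
\item $M_r\X u_r$ for any other safety $r$, together with $\forall\X O(r,\kappa_e)$ for each $e$ before $r$, by \eqref{eq:keep}.
\end{itemize}
Their modalities are compatible. Lemma~\ref{lem:basic}(a) gives $\exists\X\delta$, where $\delta$ is the conjunction of their arguments.

Let $t'$ be a type consistent with $H\wedge\delta$. It contains all goals of $C$ and so determines an answer $\pi'=(t',L')$. We check that $\vdash_H\delta\wedge t'\to\chi_j(\pi')$. The conjuncts for safeties belonging to $t'$ follow from \eqref{eq:start}. For a carried safety $r$, the formula $r^j$ is a conjunct of $\delta$ or follows from $u_r$. If $e$ precedes this $r$ in $L'$, then $e$ is also carried and preceded $r$ in $L$. So $\delta$ contains $u_r$, $\kappa_e$ and $O(r,\kappa_e)$, as required. This proves \eqref{eq:step}.

\medskip\noindent\textbf{Step 3: extracting a plan.}
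Let $W_j$ be the set of positions $\pi$ such that $H\wedge\chi_j(\pi)$ is consistent. Then $W_0\supseteq\dots\supseteq W_N$, so $W_j=W_{j+1}=:W$ for some $j<N$. Some type containing $\varphi_0$ is consistent with $H$, and its initial position belongs to $W$ by \eqref{eq:start}. By \eqref{eq:step}, every challenge at a position in $W$ has an answer in $W$.

It remains to define ranks. Fix an eventuality $e$ and let $P_0:=\emptyset$. Let $P_{i+1}$ consist of the positions in $W$ with head $e$ at which every challenge containing $e$ has an answer in $W$ that does not carry $e$ or lies in $P_i$. These sets increase and stabilize. Let $Z$ be the set of positions in $W$ with head $e$ that lie in no $P_i$, and put $\zeta:=\bigvee_{\pi\in Z}\chi_j(\pi)$.

Each $\pi\in Z$ has a challenge containing $e$ all of whose answers in $W$ lie in $Z$. Also $\chi_j(\pi)=\chi_{j+1}(\pi)$, since no safety is free. Hence \eqref{eq:step} gives
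\[
\vdash H\wedge\zeta\wedge\lambda\to\exists\X(H\wedge\zeta\wedge\lambda)\qquad\text{for }\lambda\in\{s_e,\neg s_e\}.
\]
As $\vdash_H\forall\F\overline\lambda$, Lemma~\ref{lem:basic}(e) refutes $H\wedge\zeta\wedge\lambda$ for both literals. So $Z=\emptyset$. Rank a position with head $e$ by the least $i$ such that it lies in $P_i$, and give rank $0$ to positions whose list does not begin with an eventuality. This is a plan, and Proposition~\ref{prop:plan} shows that $\varphi_0$ is satisfiable.
\end{proof}

\subsection{One agent}

Now let $k=1$ and work in $\Bs$. The only modalities are $\forall$ and $\exists$. Every safety has modality $\exists$, and a challenge has at most one member with that modality.

Draw an \defstyle{edge} from a type $t$ to a type $t'$ if $t\wedge\exists\X t'$ is consistent. By (U2) and Lemma~\ref{lem:basic}(a), the target of every edge from $t$ contains the goals of all simple tasks and pending eventualities of $t$ with modality $\forall$. For each one with modality $\exists$, some target contains its goal. Also, every type has an outgoing edge.

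Let $r$ be open in $t$, and let $E$ be a set of $\forall$-eventualities pending in $t$. A \defstyle{route} for $r$ and $E$ is a path from $t$ through types containing $\theta_r$ which either ends at its first type containing $\psi_r$, or is infinite, avoids $\psi_r$, and meets $\theta_e$ for every $e\in E$. The route is \defstyle{full} if $E$ consists of all $\forall$-eventualities pending in $t$.

\begin{lemma}\label{lem:route}
Every open safety $r\in t$ has a full route from $t$.
\end{lemma}

\begin{proof}
Choose a minimal set $S$ of types containing $\theta_r$ such that $t\wedge\exists(\psi_r\R\bigvee S)$ is consistent. Such a set exists by Lemma~\ref{lem:basic}(c), and $t\in S$.

Let $b\in S$, and let $\xi$ be the disjunction of the types that have a path to $b$ within $S$. Then $\vdash b\vee(\bigvee S\wedge\exists\X\xi)\to\xi$. By (Ind), every type consistent with $\exists(\bigvee S\U b)$ therefore has a path to $b$ within $S$.

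Given $a,b\in S$, apply the splitting axiom with $\theta=\bigvee S$, $\alpha=a$ and $\beta=b$. By minimality, its first two disjuncts are inconsistent with $t$. So, possibly after exchanging $a$ and $b$, the type $t$ is consistent with $\exists\bigl(\bigvee S\U(a\wedge\exists(\bigvee S\U b))\bigr)$. Then $t\wedge\exists(\bigvee S\U a)$ is consistent by (UMon), and $a\wedge\exists(\bigvee S\U b)$ is consistent by (Ind) with $\chi=\bot$. Thus reachability within $S$ is a total preorder in which $t$ is least. Hence some path from $t$ within $S$ visits all of $S$.

If a member of $S$ contains $\psi_r$, we cut the path at the first such member and are done. Suppose that none does. Every $a\in S$ then has an edge into $S$. Otherwise $\vdash a\to\neg(\psi_r\vee\exists\X\bigvee S)$, and Lemma~\ref{lem:basic}(c,d) would allow us to remove $a$. So the path extends to an infinite one within $S$.

Finally, let $e\in t$ be a $\forall$-eventuality. If no member of $S$ contained $\theta_e$, Lemma~\ref{lem:basic}(c) would give $\vdash\exists(\psi_r\R\bigvee S)\to\exists(\neg\psi_e\R\neg\theta_e)$. The consequent is provably equivalent to $\neg e$, which contradicts the choice of $S$.
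\end{proof}

An opponent can abandon one route and demand another, so the routes must be chosen to make progress. Fix a $\forall$-eventuality $e$. The \defstyle{$e$-segment} of a route $t_0,t_1,\dots$ for $r$ and $E\ni e$ is $t_1,\dots,t_d$, where $d$ is least with $\theta_e\vee\psi_r\in t_d$. Let $T_0$ be the set of types in which $e$ is not pending. Obtain $T_{i+1}$ from $T_i$ by adding each further type $t$ such that
\begin{enumerate}[label=(\roman*)]
\item $t$ has an edge into $T_i$, and for each simple task or pending eventuality of $t$ with modality $\exists$, it has such an edge whose target contains the goal;
\item each open safety $r\in t$ has a full route from $t$ whose $e$-segment lies in $T_i$.
\end{enumerate}

\begin{lemma}\label{lem:progress}
Every type belongs to some $T_i$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of remaining types, and put $\zeta:=\exists(\neg\theta_e\U\bigvee Z)$. We show that $\vdash t\to\exists\X\zeta$ for each $t\in Z$. Otherwise, add the subformulae of $\exists\X\zeta$ to $\Phi$ and extend $t$ to a type $t^+$ over the larger set with $\neg\exists\X\zeta\in t^+$. Edges between the larger types restrict to edges between the original ones.

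On any path from $t^+$, the formula $\neg\zeta$ belongs to the second type. By (U4) it persists up to and including the first type containing $\theta_e$. By (U1), the restrictions of these types lie outside $Z$. So the edges from $t^+$, and the routes from $t^+$ given by Lemma~\ref{lem:route}, witness (i) and (ii) for $t$ and large $i$. This contradicts $t\in Z$.

Now (U2) gives $\vdash\zeta\to\neg\theta_e\wedge\exists\X\zeta$, whence $\vdash e\to\neg\zeta$ by Lemma~\ref{lem:basic}(e). Every member of $Z$ provably implies $e\wedge\zeta$, so $Z=\emptyset$.
\end{proof}

\begin{theorem}\label{thm:one}
For $k=1$, a formula is valid iff it is derivable in the finite schematic system $\Bs$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:sound} and~\ref{prop:plan}, it suffices to find a plan containing all initial positions. Call a safety in $L$ \emph{inherited} at $(t,L)$ if it does not belong to $t$. Let $W$ consist of the positions that have no inherited safety, or have exactly one, which has a route for the set of $\forall$-eventualities preceding it.

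A challenge containing a safety is answered in $W$ by taking the first edge of its route, using Lemma~\ref{lem:route} if the safety is not inherited. If the safety is carried, the rest of the route serves at the next position. Any other challenge is answered in $W$ along any edge whose target contains its goals. We now refine these choices to obtain ranks.

Let the head be an $\exists$-eventuality $e$. Let $\xi$ be the disjunction of the types from which a path through types containing $e$ leads to $\theta_e$. By (U1) and (U4), $\vdash\theta_e\vee(\psi_e\wedge\exists\X\xi)\to\xi$, so $\vdash e\to\xi$ by (Ind). Take the length of a shortest such path as the rank. A challenge containing $e$ has no other member with modality $\exists$, and we answer it along that path.

Let the head be a $\forall$-eventuality $e$. Assign to $(t,L)$ the lexicographically least pair $(i,d)$ such that $t\in T_i$ and one of the following holds: there is no inherited safety and $d=0$, or the inherited safety has a route as required for $W$ whose $e$-segment has length $d$ and lies in $T_i$. Such a pair exists by Lemma~\ref{lem:progress}, and $i\geq1$.

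If the challenge contains the inherited safety, follow that route. If $e$ is carried, the new pair is then at most $(i,d-1)$. For any other challenge use (i) or (ii). If $e$ is carried, the first component then decreases. There are finitely many positions, so the pairs can be replaced by natural numbers in the same order.
\end{proof}

\section{Schematic systems for two or more agents}\label{sec:neg}

A schematic rule is \defstyle{admissible} if every substitution that makes its premises valid also makes its conclusion valid. All rules of a sound and complete schematic system are admissible. The \defstyle{width} of a rule is the number of distinct subformulae of the form $M(\psi\U\theta)$ in its premises and conclusion, before substitution.

Throughout this section $k\geq2$, $n\geq2$ and $I=\{0,\dots,n\}$. We use proposition symbols $w$, $f$, $p_a$, $p'_b$ and $p''_c$, for $a,b\in I$ and $c\in I^2$. Put $\varphi_{ab}:=w\vee p_a\vee p'_b\vee p''_{(a,b)}$, write $\Box$ for $\forall\X$, and let
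\begin{align*}
\sigma_n:={}&\coop{1}\G\neg f\wedge\bigwedge_{a,b}\neg\exists\G\varphi_{ab}\wedge w\wedge\Box w\wedge\Box^2w\\
&\wedge\Box^3\bigvee_ap_a\wedge\Box^4\Bigl(\bigvee_bp'_b\wedge\bigwedge_c\coop{2}\X p''_c\Bigr)\wedge\Box^6\,\forall\G(w\vee f).
\end{align*}

\begin{theorem}\label{thm:neg}
For $k\geq2$ and $n\geq2$, the formula $\neg\sigma_n$ is valid, but it has no derivation by admissible schematic rules of width at most $n$.
\end{theorem}

Validity is easy. If $\sigma_n$ holds at a state, there is a common bound $m\geq6$ such that no path with $m$ steps from it stays within one $\varphi_{ab}$. Let agent~1 avoid $f$ for $m$ steps. The play meets some $p_a$ at time $3$ and some $p'_b$ at time $4$, and agent~2 can then force $p''_{(a,b)}$. The resulting path stays within $\varphi_{ab}$ for $m$ steps, a contradiction.

\subsection{Models that respect a few time limits}

Let $K\geq1$ and let $J\subseteq I^2$ have at most $n$ elements. The model $\mathcal M_J$ consists of a tree with levels $0,\dots,5$ and a chain $\cdots\to d_2\to d_1\to d_0\to d_0$. At most one agent has a choice at each state.
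\begin{itemize}
\item At the root, agent 1 chooses $i\in\bbN$.
\item At level 1, agent 2 chooses $h\in I^2\setminus J$.
\item At level 2, agent 1 chooses $a\in I$. The next state satisfies $p_a$.
\item At level 3, agent 1 chooses $b\in I$. The next state satisfies $p'_b$.
\item At level 4, agent 2 chooses $c\in I^2$. The next state satisfies $p''_c$.
\item From level 5 the play moves to $d_K$ if $c=(a,b)\neq h$, and to $d_{K+i}$ otherwise.
\end{itemize}
The symbol $w$ holds at levels $0,1,2$ and at all $d_m$ with $m>0$, and $f$ holds at $d_0$. No other symbols hold.

The root satisfies $\coop{1}\G\neg f$, as agent 1 can choose a large $i$ and then $(a,b)=h$. It satisfies $\neg\exists\G\varphi_{ab}$ whenever $(a,b)\in J$. It also satisfies the conjuncts of $\sigma_n$ from $w$ onwards.

We divide the states of all these models into \defstyle{kinds}. Two tree states have the same kind if they have the same level and satisfy the same proposition symbols. The states $d_m$ with $m\geq K$ form one kind, and each other $d_m$ is a kind of its own. A \defstyle{uniform set} is a union of kinds. It determines a subset of each $\mathcal M_J$.

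\begin{lemma}\label{lem:kinds}
For every finite set $\Phi$ of formulae there is $K$ such that non-root states of the same kind, in any of the models $\mathcal M_J$, agree on $\Phi$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

The next lemma is the key point. A single temporal operator can depend on only one of the time limits in $\sigma_n$.

\begin{lemma}\label{lem:stable}
Let $M$ be a modality and let $\psi,\theta$ be uniform sets. There is $J_0\subseteq I^2$ with $|J_0|\leq1$ such that $M(\psi\R\theta)$ has the same truth value at the roots of all $\mathcal M_J$ with $J\supseteq J_0$. The same holds for $M(\psi\U\theta)$.
\end{lemma}

\begin{proof}
By duality it suffices to treat $r=M(\psi\R\theta)$. Call an agent \emph{friendly} if $M=\coop{A}$ and it belongs to $A$, or $M=\dcoop{A}$ and it does not. Call a state \emph{lost} if $\theta$ fails, \emph{won} if $\theta\wedge\psi$ holds, and \emph{neutral} otherwise. The label $\ell_r$ is $0$ at lost states and $\infty$ at won states. At a neutral state it is one plus the supremum of the successors' labels if a friendly agent moves, and one plus their minimum otherwise.

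The labels $\ell_r(d_{K+i})$ are either constant in $i$, or finite and strictly increasing. If they are constant, or if the root is not neutral, then $J$ plays no role. Nor does it if agent 1 is unfriendly: the minimum at the root is then attained at $i=0$, where all plays go to $d_K$.

So assume that none of these cases applies. Finite minima and maxima commute with the monotone limit $i\to\infty$. Hence $r$ holds at the root iff the friendly agents win the following finite game on levels $1$ to $5$. The first won or lost state decides the play. If all five states are neutral, the friendly agents win iff $c\neq(a,b)$ or $c=(a,b)=h$. Call the last alternative a \emph{special win}.

If level 1 or level 2 is not neutral, or the friendly agents can win from level 2 without special wins, then again $J$ plays no role. Assume otherwise. Let $I_3$, $I_4$ and $I_5$ be the sets of choices of $a$, $b$ and $c$ that lead to neutral states. They do not depend on earlier choices, because $\psi$ and $\theta$ are uniform. Let $Q$ be the set of $h\in I^2$ for which the friendly agents win from level 2. To win they must play $(a,b)=h$, and this pair must lie in $I_3\times I_4$.

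Suppose that agent 2 is unfriendly. Playing $h\in I_3\times I_4$ wins iff no choice of $c$ leads to a lost state. So $Q$ is empty or equals $I_3\times I_4$. The game is won from level 1 iff $I^2\setminus J\subseteq Q$. A product set other than $I^2$ omits at least $n+1>|J|$ pairs. Thus the condition is equivalent to $Q=I^2$, which does not depend on $J$.

Suppose that agent 2 is friendly. Every triple in $I_3\times I_4\times I_5$ has $c=(a,b)$, since any other triple would be a win that is not special. This product therefore has at most one element, and so $|Q|\leq1$. The game is lost from level 1 whenever $Q\subseteq J$. Take $J_0:=Q$ in this case, and $J_0:=\emptyset$ in all the others.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

Suppose that $\neg\sigma_n$ has a derivation by admissible schematic rules of width at most $n$. Let $\Phi$ be the set of subformulae of its lines, and take $K$ from Lemma~\ref{lem:kinds}.

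\medskip\noindent\textbf{Step 1: a nonstandard root.}
We define a value $v(\delta)\in\{\top,\bot\}$ for each $\delta\in\Phi$ by recursion. Let $\|\delta\|$ be the uniform set consisting of the non-root states that satisfy $\delta$, together with the root if $v(\delta)=\top$.
\begin{itemize}
\item $v(p)$ is the value of $p$ at the root, and $v$ respects $\neg$ and $\vee$.
\item $v(M\X\delta)$ is the common value of $\delta$ at level 1.
\item For $e=M(\psi\U\theta)$, apply Lemma~\ref{lem:stable} to $\|\psi\|$ and $\|\theta\|$ to obtain a set $J_e$. Then $v(e)$ is the value of $M(\|\psi\|\U\|\theta\|)$ at the root of $\mathcal M_J$ for $J\supseteq J_e$.
\end{itemize}
We have $v(\sigma_n)=\top$. For the until formula $e$ underlying a conjunct $\neg\exists\G\varphi_{ab}$, evaluate $v(e)$ with $J=J_e\cup\{(a,b)\}$. For the other conjuncts any permitted $J$ will do.

Since the rules are only admissible, we must turn $v$ into a statement about validity. Write $\ite(\rho,\delta,\delta')$ for $(\rho\wedge\delta)\vee(\neg\rho\wedge\delta')$. For a formula $\rho$, define a translation $\delta\mapsto\delta^\rho$ on $\Phi$ that commutes with $\neg$ and $\vee$ and satisfies
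\begin{gather*}
p^\rho:=\ite(\rho,v(p),p),\qquad(M\X\delta)^\rho:=\ite(\rho,v(M\X\delta),M\X\delta^\rho),\\
e^\rho:=M\bigl((\neg\rho\wedge\psi^\rho)\U\ite(\rho,v(e),\theta^\rho)\bigr)\quad\text{for }e=M(\psi\U\theta).
\end{gather*}
At a $\rho$-state, $\delta^\rho$ has value $v(\delta)$. At a state from which no $\rho$-state is reachable in zero or more steps, $\delta^\rho$ agrees with $\delta$.

Let $z$ be a symbol that does not occur in $\Phi$. We prove by induction on the derivation that \emph{$\delta^z$ is valid for every line $\delta$}. This gives the desired contradiction, since $(\neg\sigma_n)^z$ fails at every $z$-state.

\medskip\noindent\textbf{Step 2: one inference sees a standard root.}
Consider an application of a rule $\alpha_1,\dots,\alpha_m/\beta$ with substitution $\tau$, and assume that each $(\tau\alpha_i)^z$ is valid. Let $D$ be the set of subformulae of the rule. Let $J$ be the union of the sets $J_{\tau e}$ for the until formulae $e\in D$. The bound on the width gives $|J|\leq n$.

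Make $z$ true exactly at the root of $\mathcal M_J$, and define $\tau_0p:=\ite(z,v(\tau p),\tau p)$ for the symbols $p\in D$. For each $\delta\in D$, the truth set of $\tau_0\delta$ in $\mathcal M_J$ is $\|\tau\delta\|$. At non-root states this holds because the root is unreachable. At the root it follows by induction from the definitions of $v$ and $J$.

Choose $K'$ such that, for each until formula $e\in D$ with $v(\tau e)=\top$, the approximant $(\tau_0e)^{K'}$ holds at the root. Let $\rho$ be the conjunction of these approximants with
\[
z\wedge\forall\X\forall\G\neg z\wedge\bigwedge_{\delta\in D}(\tau_0\delta\leftrightarrow v(\tau\delta)).
\]
Then $\rho$ holds at the root of $\mathcal M_J$.

\medskip\noindent\textbf{Step 3: using admissibility.}
Define $\tau_1p:=(\tau p)^\rho$. We claim that $\tau_1\delta$ and $(\tau\delta)^\rho$ are equivalent in all models, for all $\delta\in D$.

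Let $x$ be a $\rho$-state in any model. No state reachable from $x$ in one or more steps satisfies $z$, and so none satisfies $\rho$. Hence $\tau_1p$ and $\tau_0p$ agree at $x$ and at all those states. By the choice of $\rho$, the formula $\tau_1\delta$ has value $v(\tau\delta)$ at $x$. Moreover, if an until formula $\tau_1e$ with $e\in D$ holds at $x$, then so does its $K'$-th approximant.

The claim now follows by induction on $\delta$, and only an until formula $e$ needs comment. Let $U_j$ and $V_j$ be the truth sets of the $j$-th approximants of $\tau_1e$ and $(\tau e)^\rho$. Outside the $\rho$-states they obey the same recursion. If $v(\tau e)=\bot$, the $\rho$-states belong to none of these sets. If $v(\tau e)=\top$, they belong to $V_0$ and to $U_{K'}$. Induction on $j$ gives $U_j\subseteq V_j\subseteq U_{j+K'}$, so the unions coincide.

Each $(\tau\alpha_i)^\rho$ is valid, being a substitution instance of $(\tau\alpha_i)^z$. By the claim, each $\tau_1\alpha_i$ is valid. By admissibility $\tau_1\beta$ is valid, and hence so is $(\tau\beta)^\rho$.

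Finally, take any model $\mathcal N$. Add a disjoint copy of $\mathcal M_J$, and give every $z$-state of $\mathcal N$ the valuation, actions and transitions of its root. In the new model $\rho$ and $z$ hold at the same states, so $(\tau\beta)^z$ holds everywhere. The modification does not change the values of formulae $\delta^z$ at the old states, because these formulae and their approximants have prescribed values at $z$-states. Thus $(\tau\beta)^z$ holds throughout $\mathcal N$. This completes the induction. \qed

\begin{corollary}\label{cor:neg}
\ATLFB\ has a sound and complete finite system of schematic rules iff $k=1$. For $k\geq2$, every sound and complete system of schematic rules contains rules of arbitrarily large width.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:one} and~\ref{thm:neg}.
\end{proof}

Adding uniform substitution as a rule changes nothing, since the theorems of a schematic system are already closed under it.

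\subsection*{Concluding remarks}

The standard and the finitely bounded semantics agree on finite models and have satisfiability problems of the same complexity. We have shown that they differ in finite schematic axiomatizability exactly when there are at least two agents. Naming strategies by fresh symbols restores a finite system, so infinitary rules are never needed to derive a validity.

Our completeness theorems concern validities only. No sound system with finite derivations captures consequence from infinite sets of premises: for $e=\exists\F p$, the set $\{e\}\cup\{\neg e^n\mid n\in\bbN\}$ is unsatisfiable although its finite subsets are satisfiable. We have not determined whether both rules with a fresh symbol are needed, and we have not treated the semantics of \cite{GKR18} with time limit bounds above $\omega$.

\section*{APPENDIX: REMAINING PROOFS}

\subsection*{Proof of Lemma~\ref{lem:vote}}

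An action consists of an integer together with either a vote for an element of $T$ or an abstention. If $T$ has elements with proper modalities, fix a map from $\mathbb Z$ onto the set of them.

The resulting set contains an element with modality $\coop{A}$ iff all members of $A$ vote for it. It contains an element with a proper modality $\dcoop{B}$ iff the sum of the integers is mapped to that element and all agents outside $B$ abstain. This set is compatible and contains all elements with modality $\forall$. Claim 1 is witnessed by a unanimous vote. For claim 2, the agents outside $B$ abstain, and one of them adjusts the sum. Such an agent exists because $B\neq\Agt$. \qed

\subsection*{Proof of Lemma~\ref{lem:basic}}

(a) The statement about $\forall\X$ follows from (C1)--(C3) and (Mon). By (C2), the members that are not proper yield $\coop{A}\X\varphi$, where $A$ is the union of their coalitions and $\varphi$ is the conjunction of their arguments. By (C1) and (C2), we can enlarge $A$ to any superset. If there is no proper member, enlarge it to $\Agt$. If $\dcoop{B}\X\psi$ is present, enlarge it to $B$. Then $\forall\X\neg(\varphi\wedge\psi)$ would give $\coop{B}\X\neg\psi$, contrary to (C3).

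(b) Use the contrapositives of (U1) and (U4).

(c) This is the contrapositive form of (UMon).

(d) The first implication follows from (U1), and the second by induction using (Mon). By (C3) and (UMon), the contrapositive of (U3) gives
\[
M(\psi\R\varphi)\to M\bigl(\psi\R(\varphi\wedge(\psi\vee M\X\varphi))\bigr).
\]
Take $\varphi=r^n$. Since $r^n\wedge(\psi\vee M\X r^n)$ provably implies $r^{n+1}$, the third implication follows by induction using (c).

(e) Apply (Ind) with $\chi=\neg\zeta$. \qed

\subsection*{Proof of Lemma~\ref{lem:kinds}}

We may assume that $\Phi$ is closed under subformulae. At a state with finitely many successors, $e=M(\psi\U\theta)$ is equivalent to $\theta\vee(\psi\wedge M\X e)$, because finitely many finite labels have a maximum.

By induction, every formula has the same value at all $d_m$ with $m$ large enough. Only an until formula $e$ needs comment. Once $\psi$ and $\theta$ have become constant, the value of $e$ at $d_{m+1}$ is a fixed monotone function of its value at $d_m$. That function is constant or the identity. Choose $K$ beyond the resulting thresholds for $\Phi$.

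At levels 1 to 5, the equivalence above shows that the formulae of $\Phi$ true at a state are determined by its proposition symbols, the agent who moves, and the set of subsets of $\Phi$ realized at its successors. States of the same kind have the same symbols, the same moving agent and the same kinds of successors. The lemma follows by induction from level 5 back to level 1. \qed

\end{document}
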